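# Dominating Finite Automata in Repeated Games with Imperfect Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player faces an unknown deterministic finite automaton in a repeated game. The automaton sees his actions, but he sees only a signal, which need not reveal its action or his own payoff. We assign to every finite game a *depth* $d\in\{1,2,\ldots,\infty\}$. If the player has at least two actions, finite automata can be dominated with polynomial convergence exactly when $d\ge2$. A probabilistic polynomial-time strategy then suffices, even when the signals are noisy.

Suppose that the opponent may also override the state of her automaton a fixed positive number of times. For finite $d\ge 2$, the least possible loss in $T$ rounds is then $T^{1/d}$ up to logarithmic factors, and every such $d$ occurs. For deterministic signals we attain this exponent in polynomial time, with a factor polynomial in the numbers of states and overrides.

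## 1 Introduction

Consider a smuggler who must take one of three lanes, numbered 0, 1 and 2, every night. A guard watches one lane. The smuggler wins if he picks a different lane, but nobody tells him whether he has won. He sees the guard only when her lane has a higher number than his.

Suppose he believes that she watches lane 0, and fears that she may move once during the next $T$ nights. Lanes 1 and 2 both look safe. If he always takes lane 2, he will never notice that she has joined him there. He can check lane 2 from lane 1, but these checks are themselves losses if she has moved to lane 1. To check the checks he must take lane 0, where he expects to lose. Taking lane 1 once every $T^{1/3}$ nights and lane 0 once every $T^{2/3}$ nights holds each of these costs to about $T^{1/3}$.

Now let the guard be an unknown finite automaton that reacts to his choices. Every check changes her state, and he cannot reset her. Can he still learn to win almost every night, and can he do so efficiently?

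Gilboa and Samet [GS89] showed that a single strategy is optimal against every strongly connected automaton. Fortnow and Whang [FW94] asked how quickly a dominant strategy can converge. For Prisoner's Dilemma they showed that exponentially many rounds are needed. For Matching Pennies they gave a polynomial-time strategy that converges in polynomially many rounds. Their algorithm sees every loss and learns from it. They named games with imperfect information as a direction for further work.

We determine when polynomial convergence is possible in every finite repeated game in which Player I receives signals and the automaton observes his actions. A simple elimination procedure assigns a depth to the stage game. Prisoner's Dilemma has depth one, the smuggler's game has depth three, and Matching Pennies has infinite depth. Polynomial convergence is possible exactly when the depth is at least two, and it can then be achieved in probabilistic polynomial time (Theorem 3.1). The signals may be noisy, and winning moves may carry no information at all. The automaton need not be connected or easy to explore.

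The depth also measures the price of vigilance. Allow Player II a few *jumps*, in which she replaces the state of her automaton. In a game of depth $d\ge2$, the optimal number of lost rounds then has exponent $1/d$ in the horizon (Theorem 3.2). One jump suffices for the lower bound, and our proof needs that jump. When the signals are deterministic, a single polynomial-time strategy attains the exponent without knowing the number of states, the number of jumps or the horizon (Theorem 3.3).

It is instructive to compare this with the classification of partial monitoring games [BFP+14, LS19]. There the opponent is an arbitrary sequence that ignores the player, and the benchmark is the best constant action. Only four rates occur: $0$, $T^{1/2}$, $T^{2/3}$ and $T$. Our opponent reacts and our benchmark is her best reply, and we find the infinite sequence $T^{1/2},T^{1/3},T^{1/4},\ldots$. Its first member appears in the apple tasting problem of Helmbold, Littlestone and Long [HLL00]. Rahman [Rah12] studies the related question of who checks a monitor in a contract.

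The closest algorithmic work is that of Rivest and Schapire [RS93], who extend Angluin's algorithm [Ang87] to learn automata without resets. We use their homing sequences, their random repair of these sequences, and their binary search in a counterexample. Their learner has a teacher, and its cost grows with the length of the teacher's counterexamples. Ours must find its own counterexamples. These may be as long as the whole game, so we must be able to replay them from unknown states while losing few rounds.

Earlier efficient algorithms for automata with noisy outputs assume a known distinguishing sequence [DAB+95] or a small cover time [FKM+95, RR97]. From that work we take the idea of removing noise by repeating a word. Even-Dar, Kakade and Mansour [EKM05] handle general connected probabilistic environments, but with observed payoffs and exponential convergence bounds.

## 2 Definitions and Preliminaries

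### 2.1 Stage games with signals

A *stage game* has finite action sets $A$ for Player I and $B$ for Player II, with $|A|\ge2$, and a payoff $u:A\times B\to\mathbb Z$ for Player I. For each pair $(a,b)$ it also has a distribution $s(a,b)$, with rational probabilities, on a finite set $Y$ of *signals*. After a round with actions $(a,b)$, Player I sees a fresh sample from $s(a,b)$. He remembers his own actions and signals and observes nothing else. The signals are *deterministic* if every $s(a,b)$ is a point mass.

Let $u^*=\max_{a,b}u(a,b)$. We say that $a$ *beats* $b$ if $u(a,b)=u^*$. A round is *won* if Player I's action beats Player II's, and *lost* otherwise. We say that $a$ *separates* $b$ from $b'$ if $s(a,b)\ne s(a,b')$.

The stage game is fixed and known. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on it alone.

### 2.2 Bounded strategies

An *automaton* $M$ has a finite state set $Q$, an initial state, a transition function $Q\times A\to Q$ and an output function $\beta:Q\to B$. In state $q$ it plays $\beta(q)$. We write $qx$ for the state reached from $q$ when Player I plays the word $x\in A^*$.

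Player II *follows $M$ with $k$ jumps* if, at most $k$ times, she replaces the current state by another state of $M$ before a round. The automaton is fixed in advance. The jumps may depend on all earlier actions and signals. They play the role of the switches in [HW98]. Unless we mention jumps, there are none.

Player I may use *behavioral*, that is, probabilistic, strategies. A strategy is *polynomial-time* if a probabilistic Turing machine, which keeps its memory between rounds, produces the action of round $t$ in time polynomial in $t$.

### 2.3 Domination and convergence

Let $\mu^T$ be the average payoff of the first $T$ rounds. The payoff of a strategy $\sigma$ against $M$ is
$$\pi(\sigma,M)=\mathbb E\big[\liminf_{T\to\infty}\mu^T\big].$$
Following [FW94], we say that $\sigma$ *dominates finite automata* if it maximizes $\pi(\cdot,M)$, among all strategies, for every $M$. It *converges in polynomially many rounds* if there is a polynomial $t$ such that
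$$\mathbb E[\mu^T]\ge\pi(\sigma,M)-\alpha$$
whenever $\alpha>0$, $M$ has at most $n$ states and $T\ge t(n/\alpha)$.

### 2.4 The depth of a game

Suppose Player I expects the action $b$. If he confines himself to a set of actions, certain other actions of Player II look exactly like $b$. He can trust only those of his actions that beat all of them. Discarding the rest may create further confusion, so we iterate. Let $P_0(b)=A$ and
$$
\begin{aligned}
C_j(b)&=\{b'\in B:\text{no action in }P_j(b)\text{ separates }b\text{ from }b'\},\\
P_{j+1}(b)&=\{a\in A:a\text{ beats every member of }C_j(b)\}.
\end{aligned}
$$
By induction, the sets $P_j(b)$ decrease and the sets $C_j(b)$ increase.

The *depth* of the game is the least $d$ such that $P_d(b)$ is empty for some $b$. If there is no such $d$, the depth is $\infty$ and we read $1/d$ as zero. A finite depth is at most $|A|$, so the depth is easy to compute.

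If $d\ge2$, every $b$ is beaten by some action. A player who knew the automaton and its jumps would then win every round. The number of lost rounds is therefore, up to constant factors, the shortfall from that player's total payoff.

Here are some examples.

- With perfect monitoring, the depth is $\infty$ if $\max_a u(a,b)$ is independent of $b$, and one otherwise. This is the distinction drawn in [FW94].

- Matching Pennies still has infinite depth if Player II's coin is misreported with a fixed probability below $1/2$.

- Let Player II choose two bits. Player I may inspect one of them, which loses the round. Alternatively he may guess their parity, which wins if correct but shows him nothing. This game has depth two.

- Give the smuggler $d\ge2$ lanes, numbered from $0$ to $d-1$. Thus $a$ beats $b$ when $a\ne b$, and the signal is $b$ if $b>a$ and blank otherwise. For $j<d$ we have $P_j(0)=\{j,\ldots,d-1\}$ and $C_j(0)=\{0,\ldots,j\}$, so $P_d(0)$ is empty. For $b>0$, action 0 beats $b$ and separates it from every other lane, so it is never discarded. The depth is exactly $d$.

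## 3 Main Results

The first theorem extends the dichotomy of Fortnow and Whang to all games with signals.

**Theorem 3.1** *For every stage game, with deterministic or random signals, the following are equivalent.*

1. *The depth is at least two.*
2. *Some strategy dominates finite automata and converges in polynomially many rounds.*
3. *Some behavioral polynomial-time strategy does so.*

Thus there is no game in which fast domination is possible but computationally infeasible.

The games of depth at least two are not all equally easy. Let $L(n,k,T)$ be the least expected number of lost rounds, among the first $T$, that Player I can guarantee against all $n$-state automata with $k$ jumps. Here he knows $n$, $k$ and $T$ and has unlimited computing power. If one action beats all of $B$, then $L=0$ and the depth is infinite. In the remaining games the depth determines the exponent.

**Theorem 3.2** *Consider a game of depth $d\ge2$, with deterministic or random signals, in which no action beats all of $B$. For $n\ge|B|$ and $1\le k\le T$,*
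$$\Omega\big(k^{1-1/d}\,T^{1/d}\big)\le L(n,k,T)\le O\Big(\big((n+k)\log(2nT)\big)^{1-1/d}\,T^{1/d}\Big).$$
*The lower bound holds even if the jumps are fixed before play begins.*

The strategy behind this upper bound keeps a weight for every automaton. For deterministic signals, the setting of [BFP+14, LS19], we obtain the same exponent efficiently.

**Theorem 3.3** *For every game of depth $d\ge2$ with deterministic signals, there is a behavioral polynomial-time strategy with the following property. For all $n\ge1$, $k\ge0$ and $T\ge2$, against every $n$-state automaton with $k$ jumps, its expected number of lost rounds among the first $T$ is*
$$O\big((n+k)^{10}\,T^{1/d}\log^7T\big).$$

We have not tried to reduce the powers of $n+k$ and $\log T$. The proof also applies to probabilistic automata that are nearly deterministic.

**Corollary 3.4** *Consider a game as in Theorem 3.3, and let $0<\eta\le1/2$. Some behavioral polynomial-time strategy, depending on $\eta$, has payoff at least*
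$$u^*-O\big(n^{10}\,\eta^{1-1/d}\log^6(1/\eta)\big)$$
*against every opponent who follows an $n$-state automaton but jumps before each round with conditional probability at most $\eta$.*

## 4 Proofs of Main Theorems

### Proof of Theorem 3.1

Statement 3 implies statement 2. We first show that statement 2 fails at depth one. There are two cases.

Suppose that no action beats some $b^-\in B$. We use the combination lock of [FW94]. Choose $b^+$ that is beaten by some action. For $w\in A^\ell$, an automaton with $\ell+1$ states can play $b^-$ until Player I's actions contain $w$ consecutively, and $b^+$ forever after. A dominant strategy has payoff $u^*$ against it.

Until $w$ appears, play is distributed as it is against the constant action $b^-$. The first $T=2^{\ell-1}$ actions contain at most $T$ words of length $\ell$. Hence some $w$ appears with probability at most $1/2$. For this $w$ we have $\mathbb E[\mu^T]\le u^*-1/2$, which rules out polynomial convergence.

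Suppose instead that every action of Player II can be beaten, but $P_1(b)$ is empty for some $b$. Player I's actions have the same distribution against all the constant opponents in $C_0(b)$. Each of his actions loses to at least one of them. Along any sequence of actions, the upper densities of his losses against these opponents therefore sum to at least one. Against one of them his payoff is at most $u^*-1/|B|$, although $u^*$ is attainable. So no strategy is dominant.

It remains to show that statement 1 implies statement 3. Assume $d\ge2$. For now, suppose Player I knows a horizon $T\ge2$ and a bound $m\le T$ on the number of states. Let $\mathcal S$ be the finite set of distributions $s(a,b)$. Put $D=m+m^2\lceil c\log T\rceil$, where $c$ is a sufficiently large constant.

**Lemma 4.1** *Let $y_1,\ldots,y_D$ be independent signals with distributions $\nu_1,\ldots,\nu_D\in\mathcal S$. Suppose that $\nu_{m+1},\ldots,\nu_D$ has an unknown period $p\le m$. A polynomial-time algorithm finds $\nu_D$ with error probability at most $T^{-2}$.*

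**Proof:** Choose a rational $\gamma>0$ such that distinct members of $\mathcal S$ are more than $2\gamma$ apart in the maximum norm. Discard the first $m$ samples. For every modulus up to $m^2$, compute the empirical distribution of each residue class. Each class contains at least $c\log T$ samples.

Search for $p'\le m$ and an assignment of a member of $\mathcal S$ to each class modulo $p'$. We require the assigned distribution to be within $\gamma$ of the empirical distribution of every subclass modulo $p'p''$, for every $p''\le m$. The classes can be treated separately, so this takes polynomial time. Output the distribution assigned to the class of $D$.

Consider the classes whose modulus is a multiple of $p$. There are at most $m^4$ of them, and within each the samples are identically distributed. By Hoeffding's inequality, except with probability $T^{-2}$, all their empirical distributions are within $\gamma$ of the truth. Then $p'=p$ admits an assignment. Moreover, taking $p''=p$ shows that any assignment found is within $2\gamma$ of the truth, and so is correct. □

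Write $\lambda(q,x)$ for the sequence of signal distributions produced by playing $x$ from state $q$. The *profile* of $b$ is the vector $(s(a,b))_{a\in A}$. Since $P_1(b)$ is nonempty, we can choose for each profile $v$ an action $g(v)$ that beats every $b$ with that profile. Define $g$ arbitrarily on the other vectors in $\mathcal S^A$.

The *greedy word* from a state is obtained by always applying $g$ to the profile of the automaton's current output. It wins every round. After its first $m$ letters it has a period $p\le m$.

The first $3m$ letters determine the greedy word. Indeed, let $p'\le m$ be any period of letters $m+1,\ldots,3m$. Letters $i$ and $i+p'$ agree for $m<i\le m+p$, and hence for every $i>m$. We call continuation with such a period *extrapolation*.

The strategy appears in Figure 1. It keeps a word $h$, initially a single action, and works in phases. A *response* is a sequence $r=\lambda(q,h)$. Within a phase, the strategy acts as though the response determined the state.

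For each response $r$ it builds a word $c_r$, initially empty. Its next *question* is $x_r=c_ra$, where $a$ is the first action for which this word has no stored answer. An *answer* is a distribution for the last signal of the question. Once all $|A|$ answers at $c_r$ are stored, they form a vector $v$, and $g(v)$ is appended to $c_r$. The response is *finished* when $|c_r|=3m$. It then has $3m|A|$ answered questions, and we let $x_r$ be any single action.

> **LOCATE:** Play $h$ a total of $D$ times. Apply Lemma 4.1 at each position of $h$, and return the response $r$ to the last copy.
>
> **QUERY:** Do the following $D$ times: call LOCATE to get $r$, then play $x_r$. However, if the last call returns a finished response, go to EXPLOIT directly after that call. Otherwise apply Lemma 4.1 to the final signals of the $D$ repetitions. For the last response $r$, store the result as the answer to $x_r$. Repeat QUERY.
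>
> **EXPLOIT:** Play the first $\lceil T^{2/3}\rceil$ letters of the extrapolation of $c_r$. Choose one of the answered questions $x$ of $r$ uniformly at random. Replace $h$ by $hx$, erase all words $c_r$ and all answers, and start a new phase at QUERY.

*Figure 1: The strategy for random signals. Play starts at QUERY. If a decoding or an extrapolation has no solution, an arbitrary value is used.*

Notice that the strategy never tries to find out whether EXPLOIT succeeded.

Consider the ideal run in which every decoding is replaced by the correct distribution. In LOCATE, the states at the starts of successive copies of $h$ are obtained by iterating one map on $Q$. The same is true of successive repetitions within one QUERY. The distributions being decoded therefore have the periodicity required by Lemma 4.1.

The actions of the ideal run do not depend on the sampled signals. Given Player I's coins, the signals are thus independent. At most $T$ decodings finish within the horizon. So the real run agrees with the ideal run except with probability $1/T$, and it suffices to analyze the ideal run.

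There are at most $m$ responses, and every QUERY in a phase except the last stores a new answer. A phase therefore has $O(m^2)$ queries. In phase $j$ we have $|h|\le3mj$, so each query takes $O(D^2mj)$ rounds. At most $T^{1/3}+1$ phases begin. The total number of rounds outside EXPLOIT is consequently
$$O\big(m^7T^{2/3}\log^2T\big). \tag{1}$$

Now consider an execution of EXPLOIT. Let $q$ be the state at the start of the last copy of $h$, so that $r=\lambda(q,h)$ and the current state is $qh$. Call the phase *faulty* if, for some question $x$ of $r$, the stored answer differs from the last entry of $\lambda(q,hx)$. If the phase is not faulty, induction on its letters shows that $c_r$ begins the greedy word from $qh$. Every round of EXPLOIT is then won.

If the phase is faulty, the offending answer was produced by some state $q'$ with $\lambda(q',h)=r$. Thus
$$\lambda(q,h)=\lambda(q',h)\qquad\text{and}\qquad\lambda(q,hx)\ne\lambda(q',hx).$$
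With probability at least $1/(3m|A|)$, the new word $h$ therefore strictly refines the partition of $Q$ by responses. Extending $h$ never coarsens this partition, so it is refined at most $m-1$ times. The expected number of faulty phases is $O(m^2)$. They cost $O(m^2T^{2/3})$ rounds in expectation, and (1) bounds the total expected number of losses.

To remove the knowledge of $T$ and $m$, play consecutive blocks of lengths $2,4,8,\ldots$. In a block of length $T'$, start afresh with horizon $T'$ and $m=\lceil (T')^{1/42}\rceil$. This is a polynomial-time strategy, whether or not $m$ is a correct bound.

Against an $n$-state automaton, every block of length $T'\ge n^{42}$ has $O((T')^{5/6}\log^2T')$ expected losses. The expected fractions of lost rounds in the blocks are summable, so these fractions tend to zero almost surely. Hence the payoff is $u^*$ and the strategy is dominant. Its expected number of losses in the first $T$ rounds is $O(n^{42}+T^{5/6}\log^2T)$, which gives polynomial convergence. □ (Theorem 3.1)

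### Proof of Theorem 3.2

We begin with the lower bound. Player II uses an automaton with one absorbing state for each action in $B$.

If $d=\infty$, she jumps to a uniformly random state before each of the first $k$ rounds. Each of these rounds is lost with probability at least $1/|B|$.

Suppose $d$ is finite. Fix $b$ with $P_d(b)=\emptyset$, and write $P_j=P_j(b)$. An action has *level* $j$ if it lies in $P_j\setminus P_{j+1}$. For each action $a$ of level $j$, choose $b_a\in C_j(b)$ that $a$ does not beat.

Consider $R^d$ rounds, where $R$ is a positive integer. For $0\le j\le d$, divide them into $R^j$ consecutive intervals of equal length, called *$j$-intervals*. Given a sequence of actions, call a $j$-interval *clean* if all its actions lie in $P_j$. For $j<d$, put
$$F_j=R^{-j}\sum_{\text{clean $j$-intervals }I}\big(\text{number of rounds of $I$ with an action of level $j$}\big).$$

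Choose a round uniformly at random. Its $0$-interval is clean and its $d$-interval is not. So for some $j<d$, its $j$-interval is clean and its $(j+1)$-interval is not. An unclean $(j+1)$-interval inside a clean $j$-interval contains an action of level $j$. For a given $j$, the event therefore has probability at most $F_j/R$. It follows that every sequence of actions satisfies
$$\sum_{j<d}F_j\ge R. \tag{2}$$

Player II chooses $a\in A$ uniformly. If $a$ has level $j$, she chooses a $j$-interval $I$ uniformly. She plays $b$ before $I$, and jumps to $b_a$ at the start of $I$.

No action in $P_j$ separates $b$ from $b_a$. Thus any sequence of actions up to the end of $I$ in which $I$ is clean has the same probability as it has against the constant action $b$. Each use of $a$ in $I$ is a loss. Averaging over $a$ and $I$, and taking expectations against the constant action $b$, we find that the expected number of losses is at least
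$$\frac1{|A|}\sum_{j<d}\mathbb E[F_j]\ge\frac R{|A|}.$$

Let $\ell=\lceil k/2\rceil$ and $R=\lfloor(T/\ell)^{1/d}\rfloor$. Player II repeats this construction independently in $\ell$ blocks, jumping back to $b$ between them. She uses at most $2\ell-1\le k$ jumps. The bound holds in each block conditionally on the earlier ones, so the expected number of losses is at least
$$\frac{\ell R}{|A|}\ge\frac{k^{1-1/d}\,T^{1/d}}{4|A|}.$$
For both finite and infinite $d$, some fixed outcome of her random choices does at least as well against the given strategy.

For the upper bound, we show that Player I can arrange for a likely loss to come with a chance of learning something. In the language of [FKQR21], the next lemma bounds a decision-estimation coefficient.

**Lemma 4.2** *Let $d\ge2$ and $\tau\ge1$. For each $b\in B$ there is a distribution $\xi_b$ on $A$ such that, for every $b'\in B$ and $a$ drawn from $\xi_b$,*
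$$\Pr[a\text{ does not beat }b']\le4|A|\,\tau^{1/d}\Big(\Pr[a\text{ separates }b\text{ from }b']+\frac1\tau\Big).$$

**Proof:** If $d=\infty$, the sets $P_j(b)$ stabilize at a nonempty set $P$. Let $\xi_b$ be uniform on $P$. Either some action in $P$ separates $b$ from $b'$, or every action in $P$ beats $b'$. The inequality holds in both cases.

If $d$ is finite, let $R\ge2$ be the least power of two with $R^d\ge\tau$. Then $R\le2\tau^{1/d}$. Draw $i\in\{0,\ldots,d-1\}$ with $\Pr[i\le j]=R^{j+1-d}$, and draw $a$ uniformly from the nonempty set $P_i(b)$.

Let $j$ be the least index below $d$ with $b'\in C_j(b)$, or $j=d$ if there is none. If $i>j$, then $a$ beats $b'$. The probability of a loss is therefore at most $R^{j+1-d}$.

If $j=0$, this is at most $R/\tau$. If $j\ge1$, some action in $P_{j-1}(b)$ separates $b$ from $b'$. That action is drawn with probability at least $R^{j-d}/(2|A|)$. A loss is then at most $2|A|R$ times as likely as a separation. □

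Let $\Theta$ consist of all $n$-state automata together with all schedules of at most $k$ jumps in $T$ rounds. With $\Lambda=(n+k)\log(2nT)$, we have $\ln|\Theta|=O(\Lambda)$. We may assume $\Lambda\le T$, since otherwise the upper bound is trivial. Use Lemma 4.2 with $\tau=T/\Lambda$.

Write $a_t$, $b_t$ and $y_t$ for the actions and the signal in round $t$. Given the earlier actions of Player I, each $\theta\in\Theta$ predicts an action $b_t^\theta$. We use the standard square-root likelihood weights (see [Zha06]):
$$w_t(\theta)=\prod_{i<t}\sqrt{s(a_i,b_i^\theta)(y_i)}.$$
Let $\hat b_t$ be the prediction with the greatest total weight. Player I draws $a_t$ from $\xi_{\hat b_t}$.

For the analysis, put
$$Z_t=\frac{\sum_\theta w_t(\theta)}{\prod_{i<t}\sqrt{s(a_i,b_i)(y_i)}}.$$
Then $Z_1=|\Theta|$. Also $Z_t\ge1$, because the true automaton and the jumps actually made form a member of $\Theta$.

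There is a constant $\gamma'>0$ such that $\sum_y\sqrt{\nu(y)\nu'(y)}\le1-\gamma'$ for all distinct $\nu,\nu'\in\mathcal S$. The prediction $\hat b_t$ carries at least a $1/|B|$ fraction of the weight. Hence
$$\mathbb E\big[Z_{t+1}/Z_t\mid\text{the past},a_t,b_t\big]\le1-\frac{\gamma'}{|B|}\,\mathbf 1[a_t\text{ separates }\hat b_t\text{ from }b_t].$$
Using $\ln z\le z-1$ and summing over $t$, we see that the expected number of separating rounds is at most $|B|\ln|\Theta|/\gamma'$. By Lemma 4.2, the expected number of losses is
$$O\big(\tau^{1/d}(\Lambda+T/\tau)\big)=O\big(\Lambda^{1-1/d}T^{1/d}\big).$$
□ (Theorem 3.2)

### Proof of Theorem 3.3

We identify each $s(a,b)$ with its unique signal. Fix a horizon $T\ge2$, and take the distributions $\xi_b$ of Lemma 4.2 with $\tau=T$. Let $M$ be Player II's automaton, with $n$ states. The proof has three parts. We construct long experiments that are cheap from every state, use them to learn with resets, and then remove the resets.

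**Cheap experiments.** A *test* is a sequence $e=(a_1,y_1)\cdots(a_\ell,y_\ell)$. To run it, play its actions in order, stopping after the first round $i$ whose signal differs from $y_i$. The test is *passed* if there is no such round. An *experiment* $(x,e)$ plays the word $x$ and then runs $e$. Its outcome is pass or fail.

Let $H$ be any automaton. A *rehearsal* of $H$ is a random test of length $T$, obtained by simulating $H$ privately. Whenever $H$ outputs $b$, draw $a$ from $\xi_b$, record $(a,s(a,b))$, and feed $a$ to $H$. Put
$$\rho=4|A|T^{1/d},\qquad W=\lceil4\rho\rceil\,\lceil\log_2(nT^3)\rceil.$$

**Lemma 4.3** *For any $H$, with probability at least $1-T^{-2}$ a rehearsal of $H$ has the following property. Every suffix of it, run from any state of $M$ without jumps, loses at most $W$ rounds.*

**Proof:** Fix a starting position and a state of $M$. Reveal the rehearsal one round at a time. In each round of the suffix, the outputs $b$ of $H$ and $b'$ of $M$ are determined by the past, and $a$ has distribution $\xi_b$. The test fails in that round exactly when $a$ separates $b$ from $b'$.

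By Lemma 4.2, the conditional probability of a loss is at most $\rho$ times the conditional probability of failure, plus $\rho/T$. The test fails at most once and lasts at most $T$ rounds. So, given any past, the expected number of further losses is at most $2\rho$.

By Markov's inequality, another $\lceil4\rho\rceil$ losses occur with conditional probability at most $1/2$. Iterating, we find that $W$ losses occur with probability at most $1/(nT^3)$. Take a union bound over the $n$ states and $T$ starting positions. □

The lemma does not require $H$ to resemble $M$. It also covers suffixes and starting states that are chosen after the rehearsal has been drawn.

**Learning with resets.** Suppose for the moment that every experiment starts from the same state $q$, and that Player I has a bound $m$ on the number of states. The following *learner* adapts the algorithm of [Ang87, RS93] to our tests.

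It keeps a set $X$ of words and a set $E$ of tests. Initially $X$ contains only the empty word, and $E$ contains all tests of length one. The *row* of a word $x$ lists the outcomes of $(x,e)$ for $e\in E$. Each entry is obtained once and stored. The words in $X$ always have distinct rows.

> **CLOSE:** Obtain the rows of all words $x$ and $xa$ with $x\in X$ and $a\in A$. If the row of some $xa$ differs from the rows of all words in $X$, add $xa$ to $X$ and repeat CLOSE.
>
> **GUESS:** Form an automaton $H$ on $X$, starting at the empty word. On action $a$, state $x$ moves to the word in $X$ with the same row as $xa$. Its output is any $b$ such that the row of $x$ records a pass on $(a,s(a,b))$ for every $a$.
>
> **RUN:** Draw a rehearsal $e$ of $H$ and run it. If it passes, stop.
>
> **SEARCH:** Let $x_i$ be the state of $H$ after $i$ rounds of the rehearsal, and $e_i$ the remaining suffix. The experiment $(x_0,e_0)$ failed, and $(x_T,e_T)$ passes trivially. By binary search, find $i$ such that $(x_i,e_i)$ fails and $(x_{i+1},e_{i+1})$ passes. Add $e_{i+1}$ to $E$ and go to CLOSE.

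*Figure 2: The learner for deterministic signals.*

A rehearsal that passes takes $T$ rounds, so it exhausts the horizon. Put
$$K=m(|A|+1)(|A||Y|+m)+m(1+\lceil\log_2T\rceil)=O(m^2\log T).$$
The learner *gives up* if $|X|$ exceeds $m$, if GUESS finds no suitable output for some word, or if it completes $K$ experiments without stopping. These rules make sense for arbitrary outcomes. Since $X$ is closed under prefixes, each experiment consists of a word of length at most $m$ followed by either a test of length one or a suffix of a rehearsal.

**Lemma 4.4** *Let $m\ge n$. If all the outcomes received by the learner are those of a single state $q$ of $M$, it does not give up.*

**Proof:** Words with different rows lead from $q$ to different states, so $|X|\le n$. The action $\beta(qx)$ is always a suitable output for $x$.

Consider the index $i$ found in SEARCH, and let $a$ be the first action of $e_i$. By the choice of outputs, $qx_i$ passes the first round of $e_i$. Hence $qx_ia$ fails $e_{i+1}$, whereas $qx_{i+1}$ passes it. Previously $x_{i+1}$ was the only word in $X$ with the same row as $x_ia$. Now there is none, so $X$ grows.

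There are therefore at most $m-1$ searches and at most $m$ rehearsals. The first term of $K$ bounds the number of row entries. The second bounds the number of experiments in RUN and SEARCH. □

**Removing the resets.** Player I plays in *epochs* $m=1,2,\ldots$, using the bound $m$ in epoch $m$. He maintains a binary decision tree whose internal nodes are labeled by experiments. Each lea has its own learner. At the start of an epoch the tree is a single leaf.

He repeatedly walks from the root to a leaf, performing the experiments on the way one after another and branching on their outcomes. At the leaf he performs the next experiment of that leaf's learner and reports the outcome to it. A rehearsal is drawn only when it is about to be run for the first time.

When a learner gives up, he *splits* its leaf. He labels the leaf with one of the learner's completed experiments, chosen uniformly at random, and attaches two leaves with fresh learners. The epoch ends after
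$$J=m\lceil3K\ln T\rceil$$
splits.

**Lemma 4.5** *Let $n\le m\le T$. Given any history before epoch $m$, the probability that this epoch ends without containing a jump is at most $T^{-2}$.*

**Proof:** It suffices to consider the run in which no jump is made during the epoch. In that run, the state at the root determines both the leaf reached and the state on arrival. Call a leaf *live* if some state at the root leads to it. There are at most $n$ live leaves, and a split never decreases their number.

Suppose a learner gives up. Let $q$ be the state from which its first experiment began. By Lemma 4.4, one of its experiments had an outcome different from the outcome it would have from $q$. That experiment began at another state that can occur on arrival at this leaf. If the split chooses it, both new leaves are live.

Each split thus increases the number of live leaves with conditional probability at least $1/K$. There can be at most $m-1$ increases. If the epoch ends, one of its $m$ consecutive groups of $\lceil3K\ln T\rceil$ splits produces no increase. This has probability at most $mT^{-3}\le T^{-2}$. □

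Within the horizon, at most $T$ epochs play a round and at most $T$ rehearsals are run. With probability at least $1-2/T$, therefore, both of the following hold.

- Every rehearsal has the property in Lemma 4.3.
- Every completed epoch with $m\ge n$ contains a jump.

Assume that they hold, and let $\kappa$ be the number of jumps actually made. No epoch beyond $n+\kappa$ begins, since otherwise each of the epochs $n,\ldots,n+\kappa$ would contain a jump.

Whatever Player II does, epoch $m$ creates at most $2J+1$ learners. Each requests at most $K$ experiments, and each request is preceded by at most $J$ experiments in the tree. The epoch thus performs
$$O(J^2K)=O(m^8\log^5T)$$
experiments.

An experiment without a jump loses at most $m+W$ rounds. If jumps occur while a suffix of a rehearsal is being run, cut the run at the jumps. Each piece begins a run of some suffix from some state of $M$. Hence each jump adds at most $W$ losses.

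We may assume $n\le T$, since otherwise the next bound is trivial. Then $W=O(T^{1/d}\log T)$. Summing over the epochs shows that, with probability at least $1-2/T$, the number of lost rounds is
$$O\big((n+\kappa)^{10}\,T^{1/d}\log^6T\big). \tag{3}$$
The exceptional event adds at most two to the expectation.

Finally, start this strategy afresh in blocks of lengths $2,4,8,\ldots$. The analysis holds from any initial state. The first $T$ rounds meet $O(\log T)$ blocks, each of length at most $2T$, which gives the stated bound. Within a block, the number of epochs and the sizes of all trees, tables and tests are polynomial in the block length. The strategy therefore runs in polynomial time. □ (Theorem 3.3)

### Proof of Corollary 3.4

Let $T=\lceil1/\eta\rceil$, and restart the strategy for horizon $T$ every $T$ rounds. Given the past, the number $\kappa$ of jumps in a block is stochastically dominated by a binomial variable of mean at most $3/2$. Hence $\mathbb E[(n+\kappa)^{10}]=O(n^{10})$.

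By (3), the conditional expected fraction of lost rounds in each block is $O(n^{10}\eta^{1-1/d}\log^6(1/\eta))$. By the strong law for bounded martingale differences, the same bound holds almost surely for the upper density of lost rounds. □

## 5 Open Questions

Theorem 3.1 settles which games allow polynomial convergence. Our results on rates leave the following gaps.

- The lower bound of Theorem 3.2 uses a jump. For finite $d\ge2$ and automata without jumps, can Player I achieve $\mathrm{poly}(n)\,T^{c}$ losses for some $c<1/d$?

- With random signals, our polynomial-time strategy has exponent $2/3$ when it is given a bound on the number of states and there are no jumps. Can a polynomial-time strategy attain $1/d$?

- The Matching Pennies strategy of [FW94] is deterministic, while ours toss coins. Does Theorem 3.1 hold with a deterministic polynomial-time strategy? This resembles the problem of derandomizing the checking sequences of Yannakakis and Lee [YL95].

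We have also assumed throughout that the automaton observes Player I's actions exactly. It would be interesting to find what replaces depth when both players receive signals.
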